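# Sparsifying Multi-Layer Networks without Bias Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for a network with $n$ nodes and layers $A_1,\dots,A_L$ often start from $S=\sum_l A_l^2$. Sampling edges before squaring inflates the diagonal of $S$, and the usual remedy is to subtract the diagonal afterwards. We ask whether a better choice of edges and weights can make this adjustment unnecessary. It can, but the price is exponential. In the worst case over all numbers of layers, preserving $S$ to relative spectral-norm error $\varepsilon$ takes
$$n\log n\cdot e^{\Theta(1/\sqrt\varepsilon)}$$
edges, for all sufficiently small $\varepsilon\ge\log^{-2}n$. The upper bound comes from a nearly linear-time sampler that coordinates the edges within each layer. The lower bound holds for binary networks and arbitrary real weights. By contrast, the dependence on $1/\varepsilon$ is polynomial for a single layer, and also for any number of layers once the diagonal is removed. The results extend to directed networks.

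## 1 Introduction

A multi-layer network records several kinds of relation, or several time periods, on one set of nodes. Its size grows with the number of layers even when each layer is sparse. It is therefore useful to replace it by a small subnetwork on which the intended analysis gives nearly the same answer.

Many such analyses depend on the data through $S=\sum_l A_l^2$. The eigenvectors of $S$ are the left singular vectors of $[A_1,\dots,A_L]$, which underlie unfolded spectral embedding (Gallagher et al., 2021). Squaring also stops assortative and disassortative layers from cancelling. Lei and Lin (2023) cluster the nodes using $S$ with its diagonal removed, and Lei et al. (2023) give evidence that this is nearly optimal among polynomial-time methods. To reach large networks, Su et al. (2025) sample and reweight the edges before squaring. Their sampling leaves the off-diagonal entries of $S$ unbiased but inflates the diagonal, which they remove in a bias-adjustment step.

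Sparsification is well understood when the target is linear in the weights. For a graph Laplacian, $O(n/\varepsilon^2)$ terms suffice (Batson et al., 2012). The same holds for sums of positive semidefinite matrices (de Carli Silva et al., 2016) and for $\ell_1$ norms (Reis and Rothvoss, 2026). For one graph, there are sparsifiers whose powers approximate the original powers (Ahmadinejad et al., 2023; Lau et al., 2024). One can also sparsify a square directly (Cheng et al., 2015), although the output need not be the square of a subgraph. The closest work to ours is that of Kapralov et al. (2022), who preserve the cuts of any fixed motif with $\tilde O(n/\varepsilon^2)$ edges. The off-diagonal part of $S$ counts such a motif, the path with two edges. The diagonal involves squared weights and lies outside their framework.

In this paper, we ask whether the bias adjustment is a feature of one particular sampler or is forced by sparsification itself. Specifically, how many edges must a reweighted subnetwork keep so that its own sum of squares, with no correction, approximates $S$? To our knowledge, the best bound that follows directly from existing theorems is $O(n\varepsilon^{-2}\min\{L,n\varepsilon^{-2}\})$. It is obtained by selecting layers and then sparsifying them, and it is quadratic in $n$ when $L$ is large.

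We make three contributions. First, we give a nearly linear-time algorithm that keeps $n\log n\cdot e^{O(1/\sqrt\varepsilon)}$ edges, whatever the number of layers. Second, we show that the product of the logarithm and the exponential is necessary. Since $O(n\log n/\varepsilon^2)$ edges suffice after adjustment, the adjustment saves a factor exponential in $1/\sqrt\varepsilon$ over every possible unadjusted scheme. Third, we show that for directed networks the same price is paid for preserving the row and column aggregates together, although either one alone needs only $O(n/\varepsilon^4)$ edges.

Section 2 formulates the problem. Section 3 describes the sampler, Section 4 states the bounds, and Section 5 concludes. The directed case and all proofs are in the Appendix.

## 2 Preliminaries

*Notation:* We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The symbol $\|\cdot\|$ denotes the spectral or Euclidean norm, and $\preceq$ the positive semidefinite order. Between matrices or vectors, $\le$ is entrywise. We often use the fact that $0\le X\le Y$ implies $\|X\|\le\|Y\|$. The standard basis vectors are $\mathbf e_i$. The constants $c,C$, and those hidden by $\lesssim$ and $O(\cdot)$, are positive and universal.

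A *network* is a list $A_1,\dots,A_L$ of symmetric nonnegative $n\times n$ matrices with zero diagonal. It is *binary* if all entries are 0 or 1. An *edge* is a pair $e=(l,\{v,i\})$ with $A_{l,vi}>0$, and $m\ge1$ is the total number of edges. A *reweighted subnetwork* has entries $\tilde A_{l,vi}=g_eA_{l,vi}$ with $g_e\ge0$, and it *keeps* the edges with $g_e\ne0$. Put
$$S=\sum_{l=1}^LA_l^2,\qquad W=S-\operatorname{diag}(S),$$
and define $\tilde S,\tilde W$ from the $\tilde A_l$ in the same way. If $B$ is the $nL\times n$ matrix obtained by stacking the layers, then $S=B^\top B$.

Su et al. (2025) take $g_e=1/p$ with probability $p$ and $g_e=0$ otherwise, independently. This gives
$$\mathbb E\tilde S=S+(p^{-1}-1)\operatorname{diag}(S).$$
Their bias-adjusted matrix is $\tilde W/(Ln)$. We study approximation without that adjustment.

**Definition 1.** A reweighted subnetwork is an *$\varepsilon$-sparsifier* if $\|\tilde S-S\|\le\varepsilon\|S\|$. Let $s(n,L,\varepsilon)$ be the least integer $s$ such that every binary network with $n$ nodes and $L$ layers has an $\varepsilon$-sparsifier keeping at most $s$ edges.

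The weights may depend on the whole network, and no generative model is assumed. By the Davis–Kahan theorem (Yu et al., 2015), the leading $K$ eigenvectors of $\tilde S$ and $S$ agree up to rotation with Frobenius error $O(\sqrt K\varepsilon\|S\|/\gamma)$, where $\gamma$ is the $K$th eigengap of $S$.

## 3 Coordinated sampling for multi-layer networks

To preserve both parts of $S$ in expectation, we want $\mathbb Eg_e^2=1$ for every edge and $\mathbb Eg_eg_f\approx1$ for adjacent edges. Adjacent weights must then be almost equal as random variables. Keeping or dropping whole layers achieves this. However, a layer can be essential to a few nodes and negligible to all the others. Our sampler therefore lets the sampling rate change slowly across a layer.

### 3.1 Randomization

**Loads and depths.** For a nonzero symmetric $n\times n$ matrix $X\ge0$, let $k=\lceil\log_2n\rceil$ and
$$\lambda(X)=\|X^k\mathbf 1\|_\infty^{1/k},\qquad u(X)=\sum_{j=0}^{k-1}\lambda(X)^{-j}X^j\mathbf 1. \tag{1}$$
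Rescale the network so that $\lambda(S)=1$, and put $u=u(S)$. For a node $i$ that is not isolated in layer $l$, define its *load* and *depth* by
$$\mu_l(i)=\frac{(A_l^2u)_i}{u_i}>0,\qquad t_l(i)=\log\frac1{\mu_l(i)} .$$
Isolated nodes have load zero. With $\Lambda_l=\operatorname{diag}(\mu_l)$, Lemma 1 gives
$$A_l^2\preceq\Lambda_l,\qquad \sum_l\Lambda_l\preceq I,\qquad 2^{-1/2}\le\|S\|\le1. \tag{2}$$
The *owner* of an edge is its endpoint of smaller depth in that layer, with ties broken by index.

**Coordinated sampling.** Given $\delta\in(0,1)$, set
$$R=\delta^{-1/2},\qquad \eta=\frac{\delta^2}{33\log n},\qquad \kappa=\frac{e^{2R}}\eta,\qquad t_*=R+\log\frac1\eta .$$
Let $U$ be uniform on $(0,1)$, and let $\varphi_J(U)=e^{JR/2}\,\mathbb I(U\le e^{-JR})$ for integers $J\ge0$. These are unit vectors in $L^2(0,1)$, and consecutive ones make the angle $\theta=\arccos e^{-R/2}<\pi/2$. We join them by great-circle arcs. Put $\varphi(t,U)=1$ for $t\le t_*$, and for $t=t_*+(J+x)R$ with $x\in[0,1]$ put
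$$\varphi(t,U)=\frac{\sin((1-x)\theta)\,\varphi_J(U)+\sin(x\theta)\,\varphi_{J+1}(U)}{\sin\theta}.$$
Draw one independent uniform variable $U_l$ per layer. For an edge $\{v,i\}$ of layer $l$ with owner $v$, define
$$A'_{l,vi}=A'_{l,iv}=\varphi(t_l(v),U_l)\,A_{l,vi}. \tag{3}$$
After this step, each node is likely to own surviving edges in at most $2\kappa$ layers.

**Independent sampling.** Let $S'=\sum_l(A_l')^2$ and $u'=u(S')$. For a surviving edge $e=(l,\{v,i\})$ with owner $v$ and weight $w_e=A'_{l,vi}$, set
$$q_e=\frac{w_eu'_i}{(A'_lu')_v},\qquad \tau_e=\frac{w_e(A'_lu')_v}{u'_i},\qquad \pi_e=\min\Big\{1,\frac{q_e+\kappa\tau_e}{\delta^2}\Big\}. \tag{4}$$
Keep each such edge independently with probability $\pi_e$, and give it weight $w_e/\pi_e$.

**Time complexity.** Multiplying a vector by $S$ or $S'$ takes $O(m+n)$ operations and does not require forming either matrix. The procedure thus takes $O((m+n)\log n)$ operations, counting elementary functions and random draws at unit cost.

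### 3.2 Bias control

Step (3) is exactly unbiased on the diagonal, because $\mathbb E\varphi(t,U)^2=1$. A path whose two edges have owners at depths $t$ and $t'$ loses a fraction $O((t-t')^2/R^2)$ of its weight in expectation. Individual differences $t-t'$ can be large. Lemma 3 uses the symmetry of the layers to show that the total loss is nevertheless $O(R^{-2})$.

Hence $R$ is taken of order $\varepsilon^{-1/2}$. Each $\varphi_J$ is used over a range of depths of length $2R$, so some edges are sampled $e^{2R}$ times more often than their loads require. This is the source of the exponential factor.

**Remark 1.** Coupling samples through a shared uniform variable is classical (Brewer et al., 1972). The $R^{-2}$ cost of a slowly varying unit vector is the mechanism of the IMS localization formula (Cycon et al., 1987). The second stage is entrywise matrix sampling (Achlioptas and McSherry, 2007), with row and column scores like those of Cohen et al. (2017). What we add is the choice of depths and owners, which makes localization work for every network.

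### 3.3 Algorithm

**Algorithm 1** (Coordinated sparsification)

**Input:** A network $\{A_l\}_{l=1}^L$ and a parameter $\delta$.

1. Compute (1) for $S$, rescale, and find all depths and owners.
2. Draw one uniform variable per nonempty layer and form $A_l'$ by (3).
3. Compute $u(S')$, then sample and reweight the surviving edges by (4).
4. Undo the rescaling.

**Output:** The reweighted subnetwork $\{\tilde A_l\}_{l=1}^L$.

## 4 Optimality

The first theorem bounds the error and size of the output. It places no restriction on the number of layers or on the original weights.

**Theorem 1.** *Let $0<\varepsilon\le1$ and $\delta=c_0\varepsilon$, where $c_0>0$ is a sufficiently small universal constant. For every network, with probability $1-O(n^{-2})$, Algorithm 1 returns an $\varepsilon$-sparsifier keeping at most $n\log n\cdot e^{C/\sqrt\varepsilon}$ edges.*

The main theorem shows that only the constant in the exponent can be improved.

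**Theorem 2.** *If $\log^{-2}n\le\varepsilon\le1/1600$, then for every $L\ge1$,*
$$\sqrt\varepsilon\,n\min\big\{L,\ e^{c/\sqrt\varepsilon}\log n\big\}\ \lesssim\ s(n,L,\varepsilon)\ \lesssim\ n\min\big\{L\varepsilon^{-2},\ e^{C/\sqrt\varepsilon}\log n\big\}.$$
*The lower bound remains true if negative weights are allowed.*

For comparison, we record a bound for the adjusted matrix. It is a routine matrix version of the repeated sampling of Kapralov et al. (2022), and we do not optimize its logarithmic factor.

**Proposition 1.** *For $0<\varepsilon\le1$, every network has a reweighted subnetwork that keeps $O(n\log n/\varepsilon^2)$ edges and satisfies $\|\tilde W-W\|\le\varepsilon\|W\|$.*

**Remark 2.** Since $\|W\|\le\|S\|$, the matrix $\tilde W+\operatorname{diag}(S)$ from Proposition 1 is within $\varepsilon\|S\|$ of $S$. Thus correcting $n$ diagonal entries replaces $e^{\Theta(1/\sqrt\varepsilon)}$ by $\varepsilon^{-2}$. At $\varepsilon=\log^{-2}n$, $O(n\log^5n)$ edges suffice with the correction, while $n^{1+\Omega(1)}$ are necessary without it.

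**Remark 3.** For fixed $\varepsilon\le1/1600$ and $n\to\infty$, Theorem 2 shows that $s(n,L,\varepsilon)$ has the exact order $n\min\{L,\log n\}$. Batson et al. (2012) and Reis and Rothvoss (2026) removed the logarithm that random sampling leaves in their problems. Here it cannot be removed.

**Remark 4.** The bias in question is the one that sparsification adds to $S$. Under a block model, $S$ has a further diagonal bias relative to its population version (Lei and Lin, 2023), and an $\varepsilon$-sparsifier reproduces that faithfully. Our lower bound concerns worst-case matrix approximation. It is not a lower bound on misclassification under a block model.

## 5 Conclusion

We determined the worst-case size of a subnetwork that preserves the sum of squared adjacency matrices, up to the constant in the exponent. Near-linear size is possible without bias adjustment, but only at a cost exponential in $1/\sqrt\varepsilon$. The best constant in the exponent remains open, as does the exact power of $\varepsilon$ when $L$ is small. We have not studied the sampler numerically. It would also be of interest to treat $\sum_lA_l^k$ for $k\ge3$, where repeated edges affect the off-diagonal entries too.

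# Appendix

Appendix A treats directed networks. Appendix B analyses the two sampling stages and constructs the hard network. Appendix C proves the results of Section 4, and Appendix D states the published results that we use.

## A Extension to multi-layer directed networks

For directed layers, co-clustering uses $S^R=\sum_lA_lA_l^\top$ and $S^C=\sum_lA_l^\top A_l$. Call a reweighted subnetwork a *joint $\varepsilon$-sparsifier* if it approximates both within $\varepsilon\max\{\|S^R\|,\|S^C\|\}$.

**Corollary 1.** *The bounds of Theorem 2 hold for joint $\varepsilon$-sparsifiers of directed networks. Either $S^R$ or $S^C$ alone can be preserved to relative error $\varepsilon$ with $O(n/\varepsilon^4)$ edges.*

*Proof.* The squares of the symmetric matrices $\begin{pmatrix}0&A_l\\A_l^\top&0\end{pmatrix}$ sum to $S^R\oplus S^C$, which gives the upper bound. The networks used for the lower bound are bipartite, with one bipartition common to all layers. Directing every edge from one side to the other turns the two diagonal blocks of $S$ into $S^R$ and $S^C$. This gives the lower bound.

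For the last claim, $S^C=B^\top B$, and each directed edge occurs in only one row of $B$. Apply Lemma 8 to the outer products of the rows to select and rescale $O(n/\varepsilon^2)$ of them, and then apply Lemma 5. Accuracy $\varepsilon/3$ in each step suffices. Transposing the layers handles $S^R$. ∎

## B Technical lemmas and theorem

**Lemma 1.** *Let $X\ge0$ be symmetric.*

*(i) For every positive vector $u$, $X\preceq\operatorname{diag}((Xu)_i/u_i)$.*

*(ii) If $X\ne0$, the quantities in (1) satisfy $u\ge\mathbf 1$, $Xu\le\lambda u$ and $\|X\|\le\lambda\le\sqrt2\|X\|$.*

*Proof.* Part (i) is the Schur test: apply $2x_ix_j\le x_i^2u_j/u_i+x_j^2u_i/u_j$ to $x^\top Xx$. For (ii), $\lambda^k$ is the largest row sum of $X^k$. It therefore lies between $\|X\|^k$ and $\sqrt n\|X\|^k$, and $n^{1/(2k)}\le\sqrt2$. Also $Xu=\lambda(u-\mathbf 1+\lambda^{-k}X^k\mathbf 1)\le\lambda u$. ∎

**Lemma 2.** *The function $\varphi$ is nonnegative and satisfies:*

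*(i) $0\le1-\mathbb E\varphi(t,U)\varphi(t',U)\le\frac54\delta(t-t')^2$ for all $t,t'$;*

*(ii) $\varphi(t,U)^2\le4\eta e^t$ for $t>t_*$;*

*(iii) $\mathbb P(\varphi(t,U)\ne0)\le\kappa e^{-t}$ for all $t$.*

*Proof.* The curve $t\mapsto\varphi(t,\cdot)$ lies on the unit sphere of $L^2(0,1)$ and has speed at most $\pi/(2R)$. The middle expression in (i) is half the squared distance between two of its points, and $\pi^2/8<5/4$.

For $t=t_*+(J+x)R$, the coefficients of $\varphi_J$ and $\varphi_{J+1}$ lie in $[0,1]$. Thus $\varphi\ge0$ and $\varphi^2\le4e^{(J+1)R}\le4\eta e^t$. Moreover, $\varphi\neq0$ requires $U\le e^{-JR}\le e^{t_*+R-t}=\kappa e^{-t}$. For $t\le t_*$, the bound in (iii) exceeds one. ∎

**Lemma 3.** *Assume $\lambda(S)=1$. With probability $1-O(n^{-2})$, we have $\|S'-S\|\le9\delta$, and every node owns surviving edges in at most $2\kappa$ layers.*

*Proof.* When working in one layer, we drop the index $l$ and omit the isolated nodes. By (2) and the symmetry of $A$,
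$$\|A\Lambda^{-1/2}\|=\|\Lambda^{-1/2}A\|\le1. \tag{5}$$

*Bias.* Let $x_{vi}=\max\{t(v)-t(i),0\}$ and $Q_{vi}=x_{vi}^2A_{vi}$. The owner of $\{v,i\}$ has depth $t(v)-x_{vi}$. Since $(x_{vi}-x_{vj})^2\le x_{vi}^2+x_{vj}^2$, Lemma 2(i) gives the entrywise bounds
$$0\le A^2-\mathbb E(A')^2\le\tfrac54\delta\,(Q^\top A+AQ). \tag{6}$$
For every real $y$, $\max\{y,0\}^2\le3e^{y/2}$. Therefore
$$(Q\Lambda^{-1/2})_{vi}=x_{vi}^2A_{vi}e^{t(i)/2}\le3e^{t(v)/2}A_{vi}=3(\Lambda^{-1/2}A)_{vi},$$
and so $\|Q\Lambda^{-1/2}\|\le3$. Multiplying (6) on both sides by $\Lambda^{-1/2}$ and using (5), we obtain
$$\|\Lambda^{-1/2}(A^2-\mathbb E(A')^2)\Lambda^{-1/2}\|\le8\delta .$$
Equivalently, $-8\delta\Lambda\preceq A^2-\mathbb E(A')^2\preceq8\delta\Lambda$. Summing over the layers and using (2) gives $\|S-\mathbb ES'\|\le8\delta$. By (6), also $\|\mathbb ES'\|\le1$.

*Fluctuation.* Let $P$ be the coordinate projection onto the nodes of depth greater than $t_*$. The other rows of $A'$ are not random, so $(A')^2$ differs from $X=A'PA'$ by a deterministic matrix.

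Suppose $t(v)>t_*$. Every edge at $v$ is multiplied in (3) by at most $2\sqrt\eta\,e^{t(v)/2}$. If its owner has depth above $t_*$, this follows from Lemma 2(ii). Otherwise the multiplier is 1, and $\eta e^{t(v)}\ge1$. Hence $0\le PA'\le2\sqrt\eta\,\Lambda^{-1/2}A$, and $0\preceq X\preceq4\eta I$.

The matrices $X_l$ are independent, $\|X_l-\mathbb EX_l\|\le4\eta$, and $\sum_l\mathbb EX_l^2\preceq4\eta\,\mathbb ES'\preceq4\eta I$. Lemma 6 gives
$$\mathbb P(\|S'-\mathbb ES'\|\ge\delta)\le2ne^{-\delta^2/(11\eta)}=2n^{-2}.$$

*Owners.* Node $v$ owns a surviving edge in layer $l$ only if $\varphi(t_l(v),U_l)\ne0$. These events are independent over $l$. By Lemma 2(iii), their probabilities sum to at most $\kappa\sum_l\mu_l(v)\le\kappa$. By Chernoff's bound, more than $2\kappa$ of them occur with probability at most $e^{-\kappa/3}\le n^{-11}$. A union bound over $v$ completes the proof. ∎

**Lemma 4.** *Let $\delta$ be below a sufficiently small universal constant, and fix $\{A_l'\}$ satisfying the conclusions of Lemma 3. With probability $1-O(n^{-2})$, the second stage keeps at most $8\kappa n/\delta^2$ edges and satisfies $\|\tilde S-S'\|\lesssim\delta$.*

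*Proof.* We have $\|S'\|\le\sqrt2$, so $S'u'\le2u'$ by Lemma 1. From (4), $w_e^2=q_e\tau_e$, and:

- the $q_e$ of the edges owned by one node in one layer sum to at most 1;
- the $\tau_e$ of all edges whose non-owner endpoint is $i$ sum to at most $(S'u')_i/u_i'\le2$.

Thus $\sum_eq_e\le2\kappa n$ and $\sum_e\tau_e\le2n$, so that $\sum_e\pi_e\le4\kappa n/\delta^2$. Chernoff's bound gives the claimed size.

Let $z_e$ be the final weight of $e$ minus $w_e$. These variables are independent and centered, and $z_e=0$ if $\pi_e=1$. If $\pi_e<1$, then
$$|z_e|\le\frac{\sqrt{q_e\tau_e}}{\pi_e}\le\frac{\delta^2}{2\sqrt\kappa},\qquad \mathbb Ez_e^2\le\frac{q_e\tau_e}{\pi_e}\le\delta^2\min\{\tau_e,\ q_e/\kappa\}.$$
Write the change in the stacked matrix as $\tilde B-B'=Z^++Z^-$. For $e=(l,\{v,i\})$ with owner $v$, the matrix $Z^+$ holds $z_e$ in position $((l,v),i)$, and $Z^-$ holds it in position $((l,i),v)$. Each of the two matrices has independent entries.

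In $Z^+$, the variances sum to at most $\delta^2/\kappa$ in each row and $2\delta^2$ in each column. In $Z^-$, they sum to at most $2\delta^2$ in each row and $2\kappa\cdot\delta^2/\kappa=2\delta^2$ in each column.

At most $2\kappa n$ layers are nonempty. After the others are discarded, each matrix has at most $3\kappa n^2$ rows and columns in total. By Lemma 7 with $t=\delta$, each satisfies $\|Z^\pm\|\le(\sqrt2C_0+1)\delta$, except with probability at most $3\kappa n^2\exp(-4\kappa/(C_0\delta^2))$. This is at most $n^{-2}$ when $C_0\delta^2\le1$, because $\kappa\ge33\log n$. Finally,
$$\|\tilde S-S'\|\le2\|B'\|\,\|\tilde B-B'\|+\|\tilde B-B'\|^2\lesssim\delta. \qquad ∎$$

**Lemma 5.** *Let $B\ge0$ be a nonzero $d\times n$ matrix whose nonzero entries are partitioned into groups, and let $0<\varepsilon\le1$. The groups can be multiplied by nonnegative weights, $O((d+n)/\varepsilon^2)$ of them nonzero, so that the result satisfies $\|\tilde B^\top\tilde B-B^\top B\|\le\varepsilon\|B\|^2$.*

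*Proof.* Rescale so that $\lambda(B^\top B)=1$, and let $u=u(B^\top B)$ and $y=Bu$. To each nonzero entry $B_{ji}$ attach the vector
$$\xi_{ji}=\sqrt{B_{ji}u_i/y_j}\;\mathbf e_j+\sqrt{B_{ji}y_j/u_i}\;\mathbf e_{d+i}\in\mathbb R^{d+n}.$$
The matrix $\sum\xi_{ji}\xi_{ji}^\top$ has off-diagonal block $B$. Its diagonal blocks are diagonal matrices with entries in $[0,1]$, so its norm is at most 2. Apply Lemma 8 with accuracy $\varepsilon/12$ to the sums of $\xi_{ji}\xi_{ji}^\top$ over the groups. The off-diagonal block gives $\|\tilde B-B\|\le\varepsilon/6$. Hence $\|\tilde B^\top\tilde B-B^\top B\|\le\varepsilon/2\le\varepsilon\|B\|^2$. ∎

We now construct the hard network. Each layer is a chain of levels, and the number of edges doubles from one level to the next. The first level forces the weight to be spread over most layers. The rest of the chain prevents that weight from fading in fewer than order $\varepsilon^{-1/2}$ levels.

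**Theorem 3.** *Let $h\ge2$ and $r\ge1$ be integers, and put $L_0=r2^h$ and $n_0=(h+2)16^h4^{r-1}$. There is a binary network with $L_0$ layers and at most $n_0$ nodes with the following property. For $\varepsilon\le1/(400h^2)$, every $\varepsilon$-sparsifier, even one with real weights, keeps at least $n_0L_0/(4h)$ edges.*

*Proof.* Put $b=2^{r-1}$, $a=8^hb$ and $N=ab$, so that $n_0=(h+2)2^hN$.

*Step 1: construction.* We first define graphs $G_1,\dots,G_r$ on a common vertex set with levels $k=0,\dots,h$. Level $k$ contains $4^kb$ disjoint pairs of *hubs* and $2^kN$ further vertices called *links*.

For $k\ge1$, each link of level $k$ is joined to one hub of level $k-1$ and to both hubs of one pair of level $k$. Every one of the $2^{4k-1}b^2$ choices of a hub and a pair is used by exactly $2\cdot8^{h-k}$ links. This part is the same in all $G_j$.

The links of level 0 are labelled by $\{0,1\}^r\times[a/2]$, and the pairs of level 0 by $\{0,1\}^{r-1}$. In $G_j$, the link $(\omega,y)$ is joined to both hubs of the pair whose label is $\omega$ with its $j$th coordinate deleted.

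A hub of level $k$ then has $2^{-k}a$ neighbors of level $k$. If $k<h$, it also has $2^{-k}a$ neighbors of level $k+1$.

The layers are indexed by $(j,z)\in[r]\times\{0,1\}^h$. Layer $(j,z)$ is the copy of $G_j$ that places a vertex $x$ of level $k$ at the node $(x;z_{k+1},\dots,z_h)$. Thus a node of level $k$ takes part in $r2^k$ layers. Let $V_k$ and $H_k$ be the sets of link nodes and hub nodes of level $k$. Then
$$|V_k|=2^hN,\qquad |H_k|=2^{h+k+1}b.$$
There are fewer than $2^{2h+2}b\le2^hN$ hub nodes, and hence at most $n_0$ nodes in all.

A row sum of $S$ is the sum, over layers, of the degrees of a node's neighbors. For a hub of level $k$ this is at most $r2^k\cdot2^{1-k}a\cdot3=6ra$. For a link of level $k$ it is at most $r2^k(2^{2-k}a+2\cdot2^{1-k}a)=8ra$. Every $\varepsilon$-sparsifier therefore satisfies
$$\|\tilde S-S\|\le8ra\varepsilon. \tag{7}$$

*Step 2: a random path.* Fix an $\varepsilon$-sparsifier and choose a layer $l$ uniformly. In that layer, choose independent uniform hubs $v_0,\dots,v_h$, one from each level. Given these, independently choose a uniform level-0 neighbor $i_0$ of $v_0$ and, for each $k\ge1$, a uniform common neighbor $i_k$ of $v_{k-1}$ and $v_k$.

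Let $\alpha_k$ be the sparsifier's weight on $\{i_k,v_k\}$, and let $\beta_k$ be its weight on $\{v_k,i_{k+1}\}$, both in layer $l$. By regularity, each edge of the path is uniform among the edges of its type. The same holds for each subpath with two edges.

For $k<h$, the average of $\tilde S_{vv}$ over $v\in H_k$ is $ra(\mathbb E\alpha_k^2+\mathbb E\beta_k^2)$. For $k=h$ it is $ra\,\mathbb E\alpha_h^2$. The corresponding values for $S$ are obtained by setting all weights to 1. So (7) gives
$$\mathbb E\alpha_k^2+\mathbb E\beta_k^2\le2+8\varepsilon\quad(k<h),\qquad \mathbb E\alpha_h^2\le1+8\varepsilon. \tag{8}$$
For $k<h$, counting two-edge paths through the hubs of level $k$, and through the links of level $k+1$, gives
$$\mathbf 1_{V_k}^\top\tilde S\,\mathbf 1_{V_{k+1}}=2ra\,2^hN\;\mathbb E\alpha_k\beta_k,\qquad \mathbf 1_{H_k}^\top\tilde S\,\mathbf 1_{H_{k+1}}=ra\,2^{h+k+2}b\;\mathbb E\beta_k\alpha_{k+1}.$$
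The products of the norms of the test vectors are $2^hN$ and $2^{h+k+3/2}b$, respectively. By (7),
$$\mathbb E\alpha_k\beta_k\ge1-4\varepsilon,\qquad \mathbb E\beta_k\alpha_{k+1}\ge1-6\varepsilon. \tag{9}$$

For a sign vector $x$ on $V_0$, extended by zero, define
$$\Psi(x)=\mathbb E\Big[\big(\mathbb E[\alpha_0\,x(i_0)\mid l,v_0]\big)^2\Big].$$
Then $x^\top\tilde Sx=\sum_l\|\tilde A_lx\|^2=2ra\,2^hN\,\Psi(x)$. If $\Psi_0$ denotes the same functional with all weights equal to 1, then (7) gives
$$|\Psi(x)-\Psi_0(x)|\le4\varepsilon. \tag{10}$$
Write $\bar\alpha=\mathbb E[\alpha_0\mid l,v_0]$. Taking $x=\mathbf 1_{V_0}$ yields
$$\mathbb E\alpha_0^2\ge\mathbb E\bar\alpha^2\ge1-4\varepsilon. \tag{11}$$

*Step 3: the weights change slowly.* By (8), (9) and (11),
$$
\begin{aligned}
&\sum_{k<h}\mathbb E\big[(\alpha_k-\beta_k)^2+(\beta_k-\alpha_{k+1})^2\big]\\
&\quad=2\sum_{k<h}\mathbb E\big[\alpha_k^2+\beta_k^2-\alpha_k\beta_k-\beta_k\alpha_{k+1}\big]+\mathbb E\alpha_h^2-\mathbb E\alpha_0^2\\
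&\quad\le36h\varepsilon+12\varepsilon\le42h\varepsilon .
\end{aligned}
$$
The Cauchy–Schwarz inequality over the $2h$ increments gives $\mathbb E(\alpha_0-\alpha_h)^2\le84h^2\varepsilon$.

Each layer has $2^{h+1}N$ edges between its links and hubs of level $h$. Call the layer *full* if at least half of these are kept, and let $\mathcal F$ be the event that $l$ is full. Since $h\ge2$, the weights $\alpha_0$ and $\alpha_h$ are independent given $l$. If $l$ is not full, then $\alpha_h=0$ with conditional probability at least $1/2$. Hence
$$\mathbb E[\bar\alpha^2;\mathcal F^c]\le\mathbb E[\alpha_0^2;\mathcal F^c]\le2\,\mathbb E(\alpha_0-\alpha_h)^2\le168h^2\varepsilon. \tag{12}$$

*Step 4: many layers are full.* We use a character test, as in the classical proof that abelian Cayley expanders need logarithmic degree (see Alon and Roichman, 1994). Define a sign vector on $V_0$ by
$$x((\omega,y);z)=\prod_{j:\ (j,z)\text{ is not full}}(-1)^{\omega_j}.$$
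In a full layer, $x$ is constant on the level-0 neighbors of each level-0 hub. In every other layer, it sums to zero over those neighbors. Thus $\Psi_0(x)=\mathbb P(\mathcal F)$ and $\Psi(x)\ge\mathbb E[\bar\alpha^2;\mathcal F]$. Combining (10), (11) and (12),
$$\mathbb P(\mathcal F)\ge1-8\varepsilon-168h^2\varepsilon\ge1-170h^2\varepsilon\ge\tfrac12 .$$
Each full layer keeps at least $2^hN=n_0/(h+2)\ge n_0/(2h)$ edges, which proves the theorem. ∎

## C Proofs of the main results

### Proof of Theorem 1

After rescaling, Lemmas 3 and 4 give $\|\tilde S-S\|\lesssim\delta$ with probability $1-O(n^{-2})$. Since $\|S\|\ge2^{-1/2}$, the error is at most $\varepsilon\|S\|$ when $c_0$ is small enough. On the same event, the number of edges kept is at most
$$8\kappa n/\delta^2=264\,\delta^{-4}e^{2/\sqrt\delta}\,n\log n\le e^{C/\sqrt\varepsilon}\,n\log n. \qquad ∎$$

### Proof of Theorem 2

Apply Lemma 5 to the stacked matrix, with the two entries of each edge forming a group. This gives $s(n,L,\varepsilon)\lesssim nL/\varepsilon^2$. Theorem 1 gives the other upper bound.

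For the lower bound, suppose first that $L<4$. Take one layer to be a matching with $\lfloor n/2\rfloor$ edges and leave the others empty. Every edge must then be kept.

Now let $L\ge4$, and put $h_0=\lfloor1/(20\sqrt\varepsilon)\rfloor\ge2$ and $r_0=\lfloor\frac12\log n\rfloor$. The hypothesis on $\varepsilon$ implies $\log n\ge40$ and $h_0\le\frac1{20}\log n$. For $2\le h\le h_0$ and $1\le r\le r_0$, it follows that
$$n_0\le32^h4^r\le n^{(\log32)/20+\log2}\le n.$$
The numbers $r2^h$ in this range run from 4 to $r_02^{h_0}$, with successive ratios at most 2. We can therefore choose $h$ and $r$ so that
$$\tfrac12\min\{L,r_02^{h_0}\}\le L_0\le L .$$

Take $\lfloor n/n_0\rfloor\ge n/(2n_0)$ node-disjoint copies of the network of Theorem 3, all on the same $L_0$ layers. Pad with isolated nodes and empty layers. The matrix $S$ is block diagonal with identical nonzero blocks, so an $\varepsilon$-sparsifier restricts to an $\varepsilon$-sparsifier of each copy. It therefore keeps at least
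$$\frac{nL_0}{8h}\ge\sqrt\varepsilon\,n\min\{L,r_02^{h_0}\}$$
edges. Finally, $r_02^{h_0}\ge\frac18\,2^{1/(20\sqrt\varepsilon)}\log n$. ∎

### Proof of Proposition 1

If $W=0$, keep no edges. Otherwise let $u=u(W)$. For each unordered pair of distinct edges $e=(l,\{v,i\})$ and $f=(l,\{v,j\})$, put
$$X_{ef}=A_{l,vi}A_{l,vj}\,\xi\xi^\top,\qquad \xi=\sqrt{u_j/u_i}\;\mathbf e_i+\sqrt{u_i/u_j}\;\mathbf e_j .$$
The off-diagonal part of $F(g)=\sum g_eg_fX_{ef}$ is $\tilde W$, and $\|F(\mathbf 1)\|\le3\|W\|$ by Lemma 1. Deleting the diagonal at most doubles the norm of a matrix. After normalizing $\|F(\mathbf 1)\|=1$, it thus suffices to achieve $\|F(g)-F(\mathbf 1)\|\le\varepsilon/6$.

Suppose that $g$ has $s\ge n\log n$ nonzero entries and $\|F(g)\|\le2$. The matrices $Y_e=g_e\,\partial F/\partial g_e$ are positive semidefinite and sum to $2F(g)\preceq4I$. Taking traces, at least $s/2$ of the kept edges have $\|Y_e\|\le8n/s$. Double or delete the weight of each such edge according to an independent fair coin.

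Reveal the coins one at a time. Since $F$ is affine in each variable, this gives a martingale. Its increments are $\pm Y_e'$, where $Y'_e$ is predictable and $0\preceq Y_e'\preceq2Y_e$. They have norm at most $16n/s$, and their squares sum to at most $(128n/s)I$. By Lemma 6, $F$ changes by $O(\sqrt{n\log n/s})$ with probability at least $3/4$. At least $s/4$ edges are deleted with probability at least $1/2$. Some outcome therefore has both properties.

Start from $g=\mathbf 1$ and repeat while $s>Cn\log n/\varepsilon^2$. The errors are dominated by a geometric series with sum $O(\varepsilon/\sqrt C)$. For large $C$ this is at most $\varepsilon/6$, which also maintains $\|F(g)\|\le2$ throughout. ∎

## D Auxiliary lemmas

**Lemma 6** (Matrix Freedman inequality; Tropp, 2011). *Let $Z_k$ be a finite martingale difference sequence of symmetric $n\times n$ matrices. Suppose that $\|Z_k\|\le b$ and $\|\sum_k\mathbb E_{k-1}Z_k^2\|\le\sigma^2$ almost surely, where $\mathbb E_{k-1}$ is expectation given the past. Then for $t>0$,*
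$$\mathbb P\Big(\Big\|\sum_kZ_k\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).$$

**Lemma 7** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation). *Let $Z$ be a $d_1\times d_2$ matrix with independent centered entries of absolute value at most $b$. Suppose that the variances sum to at most $\sigma^2$ in each row and each column. Then, for a universal constant $C_0$ and all $t>0$,*
$$\mathbb P(\|Z\|\ge C_0\sigma+t)\le(d_1+d_2)\exp\big(-t^2/(C_0b^2)\big).$$

**Lemma 8** (de Carli Silva et al., 2016). *Let $X_1,\dots,X_m$ be positive semidefinite $d\times d$ matrices with sum $X$, and let $0<\varepsilon<1$. There are weights $g_j\ge0$, of which $O(d/\varepsilon^2)$ are nonzero, such that $X\preceq\sum_jg_jX_j\preceq(1+\varepsilon)X$.*
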